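# A short proof of identification and double robustness for fused trials with a missing effect modifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a treatment for a patient requires knowing how its effect varies with patient characteristics. Pooling randomized trials helps, but an important characteristic may have been recorded in only one of them. Williams, Rudolph and Díaz (2025) showed that the optimal rule is still determined by an identifiable quantity, the conditional proxy effect, which has a doubly robust unbiased transformation with an explicit second-order remainder. We give a simpler proof. For each patient, the transformation differs from the product of the counterfactual outcome and a subgroup indicator by a sum of two products. One conditional expectation of this identity yields both the identification formula and the remainder. The efficient influence function follows as a consequence, for arbitrary covariates.

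## 1. Introduction

An optimal dynamic treatment rule gives each patient the treatment favored by the conditional average treatment effect (CATE). A single trial is seldom large enough to estimate this effect well, so analysts combine trials whose covariate lists need not agree. Williams, Rudolph and Díaz (2025), hereafter WRD, study the case in which a discrete effect modifier is absent from one trial. In their application to opioid use disorder, that modifier is housing status.

Their estimator regresses a pseudo-outcome on the fully observed modifiers, in the tradition of doubly robust unbiased transformations (Rubin and van der Laan, 2007; Kennedy, 2023). Its justification rests on an identification formula and an exact expression for the bias of the pseudo-outcome. These are their Lemmas 2.1 and 2.2, which together form their main theoretical result. We prove both with one calculation.

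The device we use is classical. The error of an augmented inverse probability weighted pseudo-outcome (Robins, Rotnitzky and Zhao, 1994) can be written as a weighting error times a counterfactual residual (Lunceford and Davidian, 2004; Tsiatis, 2006). Multistage bias formulas appear in Luedtke et al. (2017), Rotnitzky, Robins and Babino (2017) and Bolouri (2026). Kennedy (2020) treats the related problem of missing exposures, and we follow his way of deducing an influence function from a remainder. Our contribution is to apply the classical device to a composite outcome, which merges WRD's separate arguments and removes their intermediate steps.

### 1.1. Motivating result

WRD write their target as a product of two counterfactual probabilities and identify each factor. For one factor, they use Bayes' rule to recover the covariate distribution given a counterfactual outcome. This introduces a denominator that the other factor later cancels. They then insert the identification formula into the bias, split the bias into three pieces, add and subtract terms, and recombine what is left. A third calculation, for discrete covariates, gives the influence function.

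We instead compare the pseudo-outcome with its counterfactual target before taking any expectation. The difference, displayed in (S2), is already factored. Its conditional mean is the remainder, and identification is the special case in which the weights are zero.

Section 2 states the results, keeping WRD's numbering for Lemmas 2.1–2.3. Section 3 discusses the assumptions and a correction needed in their auxiliary Lemma 2.3. The supplement contains complete proofs, and the whole of the main argument is in §S.1.

## 2. The proxy effect with a missing modifier

### 2.1. Notation

The observed data are $O=(S,W,V_1,SV_2,A,Y)\sim P$. Treatment $A$, outcome $Y$ and trial indicator $S$ are binary. The covariates $W$ and modifiers $V_1$ are always observed and may be continuous. The discrete modifier $V_2$ is observed when $S=1$. Write $X=(W,V_1)$, let $Y_a$ be the outcome under treatment $a$, and let $\|\cdot\|$ be the $L_2(P)$ norm.

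Fix $a$ and $v_2$, and set
$$
T=\mathbb 1(A=a),\qquad Z=\mathbb 1(V_2=v_2),\qquad R=TSY.
$$
The nuisance parameter $\eta=(g,m,r,b)$ consists of four functions of $X$:
$$
g=E[T\mid X],\quad m=E[Y\mid X,T=1],\quad r=E[R\mid X],\quad b=E[Z\mid X,R=1].
$$
All four depend only on $P$, since $Z$ is observed when $R=1$. Equalities between conditional expectations hold almost surely.

### 2.2. Rewriting the target parameter

WRD define
$$
\tilde f(a,V_1,v_2)=P(V_2=v_2\mid Y_a=1,V_1)\,P(Y_a=1\mid V_1)
$$
and call $\tilde f(1,V_1,v_2)-\tilde f(0,V_1,v_2)$ the conditional proxy effect. The product is a joint probability, and we keep it in that form throughout:
$$
\tilde f(a,V_1,v_2)=E[Y_aZ\mid V_1]. \tag{1}
$$

**Remark 1.** By (1), the proxy effect is the CATE given $V_1$ for the composite outcome $YZ$. It equals $P(V_2=v_2\mid V_1)\,E[Y_1-Y_0\mid V_1,V_2=v_2]$. Wherever the first factor is positive, its sign therefore determines the optimal rule.

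### 2.3. Identification

We use four assumptions.

- **A1.** Consistency: $TY=TY_a$.
- **A2.** Exchangeability: $Y_a\perp\!\!\!\perp A\mid X$.
- **A3.** Modifier exchangeability: $V_2\perp\!\!\!\perp(A,S)\mid X,Y_a$.
- **A4.** Joint positivity: $r>0$ almost surely, and hence $g\ge r>0$.

All four follow from WRD's hypotheses. They assume A1, A2 and a uniform version of A4 directly. They also work throughout in the structural model
$$
S=f_S(X,U_S),\quad A=f_A(S,U_A),\quad V_2=f_{V_2}(X,U_{V_2}),\quad Y_a=f_Y(a,X,V_2,U_Y),
$$
where $X$ and the four errors are mutually independent. Given $X$, the pairs $(A,S)$ and $(Y_a,V_2)$ depend on disjoint sets of errors. They are thus conditionally independent, which implies A3.

**Lemma 2.1 (Identification).** *Under A1–A4,*
$$
\tilde f(a,V_1,v_2)=E[bm\mid V_1].
$$

### 2.4. Estimation

Let $\eta'=(g',m',r',b')$ be any real-valued measurable functions of $X$ with $g'$ and $r'$ nonzero. WRD's pseudo-outcome is
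$$
\xi(O;\eta')=b'm'+\frac{T}{g'}\,b'(Y-m')+\frac{R}{r'}\,m'(Z-b').
$$
We take it to be integrable, so that its regression on $V_1$ is defined. Their estimator fits this regression using cross-fitted estimates of $\eta$.

**Lemma 2.2 (Remainder and double robustness).** *Define*
$$
C'_b=m'\,\frac{r-r'}{r'}\,(b-b'),\qquad
C'_m=b'\,\frac{g-g'}{g'}\,(m-m'),\qquad
C'_\kappa=(b-b')(m-m'),
$$
*and $\operatorname{Rem}(\eta')=E[-C'_b-C'_m+C'_\kappa\mid V_1]$. Under A1–A4,*
$$
\tilde f(a,V_1,v_2)=E[\xi(O;\eta')\mid V_1]+\operatorname{Rem}(\eta'). \tag{2}
$$
*The remainder vanishes whenever*
$$
\big(g'=g\ \text{ or }\ m'=m\big)\quad\text{and}\quad\big(b'=b\ \text{ or }\ m'/r'=m/r\big). \tag{3}
$$

Condition (3) covers WRD's three cases, in which the correctly specified pair is $(g,b)$, $(r,m)$ or $(b,m)$. It also covers a fourth, as the theory of sequential double robustness would suggest (Luedtke et al., 2017). In the structural model, $r=m\,P(A=a,S=1\mid X)$. Taking $g'=g$ and $r'=m'\,P(A=a,S=1\mid X)$, with $m'\neq0$, therefore removes the bias even when both $b'$ and $m'$ are wrong.

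Two consequences complete the theory. In the first, expectations treat the fitted functions as fixed.

**Lemma 2.3 (Convergence of the remainder).** *Assume A1–A4. Let $\hat b,\hat m$ take values in $[0,1]$ and $\hat g,\hat r$ in $[\delta,1]$, for a fixed $\delta>0$. Then*
$$
E|\operatorname{Rem}(\hat\eta)|\le
\|\hat b-b\|\,\|\hat m-m\|
+\delta^{-1}\big(\|\hat r-r\|\,\|\hat b-b\|+\|\hat g-g\|\,\|\hat m-m\|\big).
$$
*This is $o_P(1)$ if any one of the pairs $(\hat g,\hat b)$, $(\hat r,\hat m)$, $(\hat b,\hat m)$ is $L_2$-consistent.*

**Lemma 2.4 (Efficient influence function).** *Let $P$ be any observed-data law with $r\ge\epsilon>0$. In the nonparametric model, the efficient influence function of $\kappa(P)=E[bm]$ at $P$ is $\xi(O;\eta)-\kappa(P)$.*

## 3. Discussion

Once the target is read as the mean of $Y_aZ$, identification and double robustness are two instances of the same identity. Its proof uses only arithmetic and iterated expectation.

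### 3.1. Role of the identification assumptions

WRD list $V_2\perp\!\!\!\perp A\mid X,Y_a$ and $V_2\perp\!\!\!\perp S\mid X,Y_a$ separately. Their proof applies the second statement after conditioning on $A=a$. Their structural model justifies that step, just as it justifies A3.

If the structural model is dropped, the two separate statements do not suffice. Take $X$ constant, let $A,S,Y$ be independent fair coins, and set $Y_0=Y_1=Y$ and $V_2=\mathbb 1(A=S)$. All six of WRD's numbered assumptions hold. Yet for $a=v_2=1$ we have $\tilde f=1/4$ and $bm=1/2$. Any proof must therefore use the structural model or a condition such as A3.

### 3.2. Comparison with earlier results

WRD's Lemma 2.3 lists the pairs $(b,m)$, $(g,m)$ and $(r,b)$. The last two disagree with their Lemma 2.2 and are not sufficient. To see this, take $X$ constant, let $A,S,Y,V_2$ be independent fair coins, and set $Y_0=Y_1=Y$. Then $\eta=(\tfrac12,\tfrac12,\tfrac18,\tfrac12)$.

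- The choice $\eta'=(\tfrac12,\tfrac12,\tfrac14,\tfrac14)$ has $(g,m)$ correct and remainder $1/16$.
- The choice $\eta'=(\tfrac14,\tfrac34,\tfrac18,\tfrac12)$ has $(r,b)$ correct and remainder $1/8$.

Our Lemma 2.3 gives the corrected pairs and makes the bounds on the fitted functions explicit. Their main result is unaffected.

One could also reach (2) through the longitudinal expansions of Luedtke et al. (2017) or Rotnitzky, Robins and Babino (2017). There $\xi$ is the two-stage transformation for the outcome $YZ$, with working regressions $b'm'$ and $Yb'$ and working propensities $g'$ and $r'/(g'm')$. That route requires the general expansion, an identification argument, this change of parameters and a regrouping of the resulting terms. The direct proof below replaces all of these.

## Supplement

### S.1. Proof of Lemmas 2.1 and 2.2

*Proof.* By A2, $E[Y_a\mid X,A]$ does not depend on $A$. By A3, $E[Z\mid X,A,S,Y_a=1]$ does not depend on $(A,S)$. By A4 we may evaluate them at $A=a$ and $(A,S)=(a,1)$, where $Y_a=Y$ by A1. Hence
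$$
E[Y_a\mid X,A]=m,\qquad E[Z\mid X,A,S,Y_a=1]=b. \tag{S1}
$$

For any real functions $b',m',\lambda_1,\lambda_2$ of $X$, put
$$
\xi=b'm'+\lambda_1T\,b'(Y-m')+\lambda_2TS\,Y(Z-b').
$$
By A1, we may replace $Y$ by $Y_a$ here. Subtracting from $Y_aZ=b'm'+b'(Y_a-m')+Y_a(Z-b')$ gives
$$
\boxed{\,Y_aZ-\xi=(1-\lambda_1T)\,b'(Y_a-m')+(1-\lambda_2TS)\,Y_a(Z-b').\,} \tag{S2}
$$

Now take the expectation given $X$. This is a finite sum, since $T,S,Y_a,Z$ are binary. By (S1), we may replace $Y_a$ by $m$ in the first term, and $Z$ by $b$ in the second, which vanishes unless $Y_a=1$. The conditional means of $T$, $Y_a$ and $TSY_a=R$ are $g$, $m$ and $r$, so
$$
E[Y_aZ-\xi\mid X]=(1-\lambda_1g)\,b'(m-m')+(m-\lambda_2r)(b-b'). \tag{S3}
$$

Both lemmas follow by averaging (S3) given $V_1$ and using (1).

- For Lemma 2.1, take $\lambda_1=\lambda_2=0$ and $(b',m')=(b,m)$. Then $\xi=bm$ and the right side of (S3) is zero.
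- For Lemma 2.2, take $\lambda_1=1/g'$ and $\lambda_2=m'/r'$, so that $\xi=\xi(O;\eta')$. The first term on the right is $-C'_m$. The second is $C'_\kappa-C'_b$, because $m-m'r/r'=(m-m')-m'(r-r')/r'$. Under (3), each of the two terms has a zero factor. ∎

### S.2. Proof of Lemma 2.3

*Proof.* At $\eta'=\hat\eta$, we have $E|\operatorname{Rem}(\hat\eta)|\le E|C'_\kappa|+E|C'_b|+E|C'_m|$. Bound $\hat m/\hat r$ and $\hat b/\hat g$ by $1/\delta$ and apply the Cauchy–Schwarz inequality to each term. Every norm in the resulting bound is at most one, and each listed pair supplies an $o_P(1)$ factor in all three products. ∎

### S.3. Proof of Lemma 2.4

*Proof.* We first note that (S3) has a version free of causal assumptions. For any observed-data law with $r>0$, set
$$
Y^*=m+T(Y-m),\qquad Z^*=b+R(Z-b).
$$
Then $TY^*=TY$, $RZ^*=RZ$, $E[Y^*\mid X,A]=m$ and $E[Z^*\mid X,A,S,Y]=b$. Thus (S2) and (S3) hold with $(Y^*,Z^*)$ in place of $(Y_a,Z)$. Since $E[Y^*Z^*\mid X]=bm$, we obtain
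$$
\kappa(P)=E[\xi(O;\eta')]+E[-C'_b-C'_m+C'_\kappa]. \tag{S4}
$$

Let $dP_t=(1+th)\,dP$, where the score $h(O)$ is bounded with mean zero and $t$ is small. For any indicator $U$ and $\sigma$-field $\mathcal G$,
$$
E_t[U\mid\mathcal G]=\frac{E[U(1+th)\mid\mathcal G]}{E[1+th\mid\mathcal G]}=E[U\mid\mathcal G]+O(t)
$$
uniformly. Each nuisance function is such a conditional mean, so $\eta(P_t)-\eta=O(t)$ uniformly.

Apply (S4) under $P_t$ with $\eta'=\eta$. Each $C'$ is a product of two $O(t)$ differences and a factor bounded by $1/\epsilon$. Hence
$$
\kappa(P_t)=E_t[\xi(O;\eta)]+O(t^2)
=\kappa(P)+t\,E\big[\{\xi(O;\eta)-\kappa(P)\}h\big]+O(t^2),
$$
where $E[\xi(O;\eta)]=\kappa(P)$ by (S4).

The bounded, mean-zero function $\xi(O;\eta)-\kappa(P)$ therefore represents the pathwise derivative of $\kappa$. The scores $h$ are dense in the mean-zero subspace of $L_2(P)$, so it is the unique such representer. By definition it is the efficient influence function (van der Vaart, 1998, §25.3). ∎
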